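# A Short Convergence Proof for the Fixed-Point Subgradient Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Nimana's fixed-point subgradient splitting method for minimizing $f(x)+h(Ax)$ subject to $x\in X\cap\operatorname{Fix}T$ and $Ax\in\operatorname{Fix}S$. Here $f$ and $h$ are real-valued convex functions on Euclidean spaces, $X$ is compact and convex, and the constraints are consistent. We give a short proof of Nimana's theorem that the limit inferior of the function values computed by the method is at most the optimal value. Completing one square separates the two spaces, after which only the classical estimate for a subgradient step is needed. The proof assumes that $T$ and $S$ are quasi-nonexpansive, that the coupling parameter satisfies $0<\gamma\le 1/\|A\|^2$, and that the positive step sizes tend to zero and have infinite sum. These hypotheses are weaker than the original ones.

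**Keywords:** convex optimization; fixed point; quasi-nonexpansive operator; subgradient method

**AMS Subject Classification:** 47J25; 65K05; 90C25

## 1. Introduction

A linear inverse problem often has many least squares solutions, and one may choose among them by minimizing a convex criterion such as a total variation. Since the least squares solutions are the fixed points of a Landweber operator, this is a minimization over a fixed-point set. Allowing a second fixed-point constraint on a linear image of the unknown leads to the problem

$$
\begin{aligned}
&\text{minimize} && f(x)+h(Ax)\\
&\text{subject to} && x\in X\cap\operatorname{Fix}T,\quad Ax\in\operatorname{Fix}S.
\end{aligned}\tag{1}
$$

Two lines of work meet in (1). The first concerns subgradient methods for a sum of convex functions. Nedić and Bertsekas [1] analyzed the incremental method by adding one distance estimate for each summand. Iiduka [2] treated fixed-point constraints in a single space, using subgradient steps preceded by relaxed cutters.

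The second concerns the split common fixed point problem of Censor and Segal [3], for which a basic tool is the operator $x\mapsto x+\gamma A^\top(SAx-Ax)$. If $0<\gamma\le1/\|A\|^2$ and the range of $A$ meets $\operatorname{Fix}S$, this operator inherits quasi-nonexpansiveness from $S$. For results of this kind, see Moudafi [4], Wang and Xu [5] and Cegielski [6, Corollary 9], and for a systematic treatment, see Cegielski, Reich and Zalas [7].

Nimana [8] combined the two kinds of steps into a method for (1). The main theorem [8, Theorem 1] bounds the limit inferior of the computed function values by the optimal value. It assumes that $T$ is quasi-nonexpansive, that $S$ is a cutter, that $0<\gamma<1/\|A\|^2$, and that the step sizes are square summable but not summable. Its proof, the only earlier one known to us, substitutes the subgradient step for $h$ into the step that couples the two spaces. The resulting mixed terms are controlled by the cutter inequality, Young's inequality and a further estimate for the square of a sum.

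The aim of this paper is to prove the theorem without these three estimates. We estimate the coupling step first, treating the point it receives from the second space as arbitrary, so that no mixed terms arise. This is the computation behind the results of [4–7], stopped before any property of $S$ is used. The rest is the standard subgradient argument, as in [1,2].

Section 2 collects the elementary tools. Section 3 states the method and proves the theorem, Section 4 deduces the version with several composite terms, and Section 5 concludes.

## 2. Preliminaries

All spaces are Euclidean, and $\|A\|=\|A^\top\|$ is the operator norm of a matrix $A$. Let $U:\mathbb R^d\to\mathbb R^d$ be an operator whose fixed-point set $\operatorname{Fix}U$ is nonempty. It is *quasi-nonexpansive* (QNE) if

$$\|Ux-w\|\le\|x-w\|\qquad(x\in\mathbb R^d,\ w\in\operatorname{Fix}U).$$

In particular, a QNE operator maps bounded sets to bounded sets. The operator $U$ is a *cutter* if $\langle x-Ux,w-Ux\rangle\le0$ for all such $x$ and $w$. Expanding $\|(x-Ux)+(Ux-w)\|^2$ shows that every cutter is QNE. The metric projection $P_X$ onto a nonempty closed convex set $X$ is a cutter with fixed-point set $X$.

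For a convex function $\varphi:\mathbb R^d\to\mathbb R$, we write $g\in\partial\varphi(x)$ if $\varphi(w)\ge\varphi(x)+\langle g,w-x\rangle$ for all $w$. Such subgradients exist at every point. We use two standard facts about them.

**Fact 1.** *The subgradients of a convex function $\varphi:\mathbb R^d\to\mathbb R$ are bounded on bounded sets.*

Indeed, a nonzero $g\in\partial\varphi(x)$ satisfies $\|g\|\le\varphi(x+g/\|g\|)-\varphi(x)$, and $\varphi$ is continuous.

**Fact 2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, $U$ be QNE, $w\in\operatorname{Fix}U$, $g\in\partial\varphi(Ux)$ and $t>0$. Then*

$$\|Ux-tg-w\|^2\le\|x-w\|^2-2t\big(\varphi(Ux)-\varphi(w)\big)+t^2\|g\|^2.$$

Indeed, the left side equals $\|Ux-w\|^2-2t\langle g,Ux-w\rangle+t^2\|g\|^2$. Quasi-nonexpansiveness bounds the first term, and the subgradient inequality bounds the second.

## 3. Method and Its Convergence

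We work in the following setting.

**Problem 1.** *Solve (1), where*

- (A1) *the functions $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R$ are convex;*
- (A2) *the matrix $A\in\mathbb R^{m\times n}$ is nonzero;*
- (A3) *the operators $T:\mathbb R^n\to\mathbb R^n$ and $S:\mathbb R^m\to\mathbb R^m$ are QNE;*
- (A4) *the set $X\subset\mathbb R^n$ is compact and convex, and $C:=X\cap\operatorname{Fix}T\cap A^{-1}(\operatorname{Fix}S)$ is nonempty.*

The method is that of [8], unchanged.

**Algorithm 1: Fixed-Point Subgradient Splitting Method.**

**Initialization:** Choose $x_1\in\mathbb R^n$, $\gamma>0$ and positive step sizes $\{\alpha_k\}_{k\ge1}$.

**Iterative Step:** For $k\ge1$, with any choice of subgradients, set

$$
\begin{aligned}
z_k&:=SAx_k-\frac{\alpha_k}{\gamma}q_k, && q_k\in\partial h(SAx_k),\\
y_k&:=x_k+\gamma A^\top(z_k-Ax_k),\\
x_{k+1}&:=P_X(Ty_k-\alpha_kp_k), && p_k\in\partial f(Ty_k).
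\end{aligned}
$$

We write

$$F(u):=f(u)+h(Au),\qquad F^*:=\inf_{u\in C}F(u),\qquad F_k:=f(Ty_k)+h(SAx_k).$$

The following lemma uses one inequality for each line of the algorithm.

**Lemma 1.** *Assume (A1)–(A4) and $0<\gamma\le1/\|A\|^2$. For all $u\in C$ and $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\alpha_k\big(F_k-F(u)\big)+\alpha_k^2\Big(\|p_k\|^2+\frac1\gamma\|q_k\|^2\Big).$$

**Proof.** Put $v:=z_k-Ax_k$. Since $\gamma\|A^\top v\|^2\le\|v\|^2$, we can complete the square:

$$
\begin{aligned}
\|y_k-u\|^2-\|x_k-u\|^2
&=2\gamma\langle Ax_k-Au,v\rangle+\gamma^2\|A^\top v\|^2\\
&\le\gamma\big(2\langle Ax_k-Au,v\rangle+\|v\|^2\big)\\
&=\gamma\big(\|z_k-Au\|^2-\|Ax_k-Au\|^2\big).
\end{aligned}\tag{2}
$$

Fact 2 for $h$ and $S$, with $w=Au$ and $t=\alpha_k/\gamma$, gives

$$\gamma\big(\|z_k-Au\|^2-\|Ax_k-Au\|^2\big)\le-2\alpha_k\big(h(SAx_k)-h(Au)\big)+\frac{\alpha_k^2}{\gamma}\|q_k\|^2.\tag{3}$$

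As $P_X$ does not increase the distance to $u$, Fact 2 for $f$ and $T$, with $w=u$ and $t=\alpha_k$, gives

$$\|x_{k+1}-u\|^2-\|y_k-u\|^2\le-2\alpha_k\big(f(Ty_k)-f(u)\big)+\alpha_k^2\|p_k\|^2.\tag{4}$$

Add (2), (3) and (4). $\square$

**Theorem 1.** *Assume (A1)–(A4), and run Algorithm 1 with*

(i) $0<\gamma\le1/\|A\|^2$;

(ii) $\alpha_k\to0$ *and* $\sum_{k=1}^\infty\alpha_k=+\infty$.

*Then*

$$\liminf_{k\to\infty}\big(f(Ty_k)+h(SAx_k)\big)\le F^*.$$

**Proof.** The sequences $\{\alpha_k\}$ and $\{x_k\}$ are bounded, the latter because $x_k\in X$ for $k\ge2$. Matrices, QNE operators and, by Fact 1, the subdifferentials $\partial f$ and $\partial h$ preserve boundedness. Hence $\{q_k\}$, $\{z_k\}$, $\{y_k\}$ and $\{p_k\}$ are bounded in turn, and $M:=\sup_k(\|p_k\|^2+\|q_k\|^2/\gamma)$ is finite.

If the conclusion fails, there are $u\in C$ and $\varepsilon>0$ such that $F_k-F(u)\ge\varepsilon$ for all large $k$. Since also $M\alpha_k\le\varepsilon$ for all large $k$, Lemma 1 gives, from some index $k_0$ on,

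$$\varepsilon\alpha_k\le\|x_k-u\|^2-\|x_{k+1}-u\|^2.$$

Summing yields $\varepsilon\sum_{k\ge k_0}\alpha_k\le\|x_{k_0}-u\|^2$, contrary to (ii). $\square$

**Remark 1.** Theorem 1 contains [8, Theorem 1], because cutters are QNE and square summable sequences tend to zero. As in [8], the conclusion is an upper bound on values taken at points that need not be feasible.

**Remark 2.** The boundedness check follows [8, Lemma 2], and the closing contradiction is standard (compare the proof of [2, Theorem 3.2]). The simplification lies in (2), which holds for every vector $z_k$. It costs no precision. If we use $\|A^\top v\|\le\|A\|\|v\|$ in (2) and keep the remainder, the right side of Lemma 1 gains the term

$$-\gamma(1-\gamma\|A\|^2)\|z_k-Ax_k\|^2.$$

This is the inequality of [8, Lemma 1], with the coefficient of $\alpha_k^2\|q_k\|^2$ reduced from $(\gamma^2+2\gamma+2)/\gamma$ to $1/\gamma$.

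**Remark 3.** For general QNE operators, the bound in (i) cannot be increased. Take $n=m=1$, $A=1$, $Tx=x$, $Sx=-x$, $f=|\cdot|$, $h=0$ and $X=[-1,1]$, so that $C=\{0\}$ and $F^*=0$. Let $\gamma>1$, $\alpha_k=(2\gamma-2)/k$ and $x_1=1$. If $|x_k|=1$, then $y_k=-(2\gamma-1)x_k$ and

$$x_{k+1}=P_X\big(-(2\gamma-1-\alpha_k)x_k\big)=-x_k.$$

Thus $F_k=2\gamma-1>F^*$ for every $k$. The operator $S$ in this example is not a cutter.

## 4. Convex Minimization with Several Composite Functions

The product space argument of [8, Section 4] applies under the weaker hypotheses as well. Keep $f$, $T$ and $X$ as above. For $i=1,\dots,l$, let $A_i\in\mathbb R^{m_i\times n}$ be nonzero, let $h_i:\mathbb R^{m_i}\to\mathbb R$ be convex, and let $S_i:\mathbb R^{m_i}\to\mathbb R^{m_i}$ be QNE. Assume that

$$D:=X\cap\operatorname{Fix}T\cap\bigcap_{i=1}^lA_i^{-1}(\operatorname{Fix}S_i)\ne\emptyset.$$

**Algorithm 2: Distributed Fixed-Point Subgradient Splitting Method [8].**

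**Initialization:** As in Algorithm 1.

**Iterative Step:** For $k\ge1$, set

$$
\begin{aligned}
z_{k,i}&:=S_iA_ix_k-\frac{\alpha_k}{\gamma}q_{k,i}, && q_{k,i}\in\partial h_i(S_iA_ix_k),\quad i=1,\dots,l,\\
y_k&:=x_k+\gamma\sum_{i=1}^lA_i^\top(z_{k,i}-A_ix_k),\\
x_{k+1}&:=P_X(Ty_k-\alpha_kp_k), && p_k\in\partial f(Ty_k).
\end{aligned}
$$

**Corollary 1.** *Under the assumptions of this section, run Algorithm 2 with $0<\gamma\le1/\sum_{i=1}^l\|A_i\|^2$, $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$. Then*

$$\liminf_{k\to\infty}\Big(f(Ty_k)+\sum_{i=1}^lh_i(S_iA_ix_k)\Big)\le\inf_{u\in D}\Big(f(u)+\sum_{i=1}^lh_i(A_iu)\Big).$$

**Proof.** For $x\in\mathbb R^n$ and $w=(w_i)_i\in\mathbb R^{m_1}\times\dots\times\mathbb R^{m_l}$, put $Ax:=(A_ix)_i$, $Sw:=(S_iw_i)_i$ and $h(w):=\sum_ih_i(w_i)$. Summing the defining inequalities over $i$ (squared, in the case of $S$) shows that $S$ is QNE and that $(q_{k,i})_i\in\partial h(SAx_k)$. Moreover, $C=D$ and $\|A\|^2\le\sum_i\|A_i\|^2$. With these data Algorithm 2 is an instance of Algorithm 1, and Theorem 1 applies. $\square$

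## 5. Conclusions

Inequality (2) transfers a change of squared distance from $\mathbb R^m$ to $\mathbb R^n$, regardless of how $z_k$ was produced. Nimana's theorem then follows from two uses of the classical subgradient estimate and a telescoping sum. The cutter property, the strict bound on $\gamma$ and square summability can be replaced by quasi-nonexpansiveness, the non-strict bound and $\alpha_k\to0$, respectively.

## References

1. Nedić, A.; Bertsekas, D.P. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.* **2001**, *12*, 109–138.
2. Iiduka, H. Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings. *Math. Program.* **2016**, *159*, 509–538; arXiv:1510.06148.
3. Censor, Y.; Segal, A. The split common fixed point problem for directed operators. *J. Convex Anal.* **2009**, *16*, 587–600.
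4. Moudafi, A. A note on the split common fixed-point problem for quasi-nonexpansive operators. *Nonlinear Anal.* **2011**, *74*, 4083–4087.
5. Wang, F.; Xu, H.-K. Cyclic algorithms for split feasibility problems in Hilbert spaces. *Nonlinear Anal.* **2011**, *74*, 4105–4111.
6. Cegielski, A. Landweber-type operator and its properties. *arXiv* **2014**, arXiv:1411.1904.
7. Cegielski, A.; Reich, S.; Zalas, R. Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. *arXiv* **2018**, arXiv:1812.07450.
8. Nimana, N. A fixed-point subgradient splitting method for solving constrained convex optimization problems. *Symmetry* **2020**, *12*, 377.
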